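# How Far Apart Are the Weisfeiler-Lehman and Optimal Transition Coupling Distances?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Weisfeiler-Lehman (WL) distance and the optimal transition coupling (OTC) distance both compare labeled graphs by coupling their random walks. Brugère, Wan and Wang placed them at the two ends of the family of Optimal Transport Markov (OTM) distances and asked whether they are equal. We determine how far apart they can be for lazy walks on undirected graphs.

We construct two 4-regular graphs with $n$ vertices and two labels whose WL distance is $e^{-\Omega(n)}$ at every depth, although every stationary Markovian coupling leaves their labels almost independent. Their OTC distance is therefore arbitrarily close to its largest possible value, $1/2$. The same graphs are close in every OTM distance that observes the walks at $o(n^2)$ times.

Both rates are optimal. In particular, for holding probability above $1/2$ there is a constant $A$ such that a WL distance below $e^{-An}$ forces the OTC distance to be $o(1)$, whatever the degrees of the graphs.

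## 1 Introduction

Two labeled graphs can be compared by running their random walks together, so that the labels seen by the two walkers agree as often as possible. Two distances are built on this idea. The WL distance of Chen et al. (2022, 2023) asks for the best agreement at a single time $k$, and then takes the worst $k$. The OTC distance of O'Connor et al. (2022), applied to graphs by Yi et al. (2021), asks for the best agreement in a stationary regime, and hence at all times at once.

Brugère et al. (2024) connected the two. Their OTM distances compare the labels at a random time with law $p$. Point masses give the finite-depth WL distances, and every $p$ gives at most the OTC distance. Truncated geometric laws give the discounted WL distance $d^{(k)}_{\mathrm{WL},\delta}$, for which they prove

$$
d^{(\infty)}_{\mathrm{WL}}=\lim_{k\to\infty}\lim_{\delta\to0}d^{(k)}_{\mathrm{WL},\delta}\;\le\;\lim_{\delta\to0}\lim_{k\to\infty}d^{(k)}_{\mathrm{WL},\delta}=d_{\mathrm{OTC}}. \tag{1}
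$$

They saw a difference in numerical experiments, but left open whether the inequality can be strict (Section 4.3 of their paper).

Strictness alone follows from a parity effect on two states (Example 1). This says little about the setting in which Chen et al. match the WL distance with the WL test, namely walks on undirected graphs with holding probability above $1/2$. There the two distances vanish on the same pairs, and the question becomes quantitative: how small must the WL distance be to force a small OTC distance?

**Our contributions.** We answer this question up to the constant in the exponent.

1. In Section 3 we construct 4-regular graphs with $n$ vertices and any fixed number $s\ge2$ of labels on which the left side of (1) is $e^{-\Omega(n)}$. The right side is arbitrarily close to $1-1/s$, the cost of running the walks independently.
2. No choice of $o(n^2)$ observation times closes this gap, however the times are placed and weighted. On graphs of bounded degree, $O(n^2)$ times always approximate the OTC distance to any fixed accuracy.
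3. In Section 4 we prove the converse $d_{\mathrm{OTC}}\le e^{O(n)}(d^{(\infty)}_{\mathrm{WL}})^{1/2}+O(n^{-2})$ for all connected simple graphs. The constants do not depend on the degrees, so dense graphs do no better than our examples.

**Relation to earlier work.** The closest results are (1) and the discussion in Yi et al. (2021), who record the inequality and note that the finite-depth WL distances differ from the OTC distance. The discounted distance is also studied as a bicausal transport cost (Moulos, 2021) and as a bisimulation metric (Calo et al., 2024). We know of no earlier bound on the size of the gap in (1).

Similar questions have been studied for other graph distances. Pikhurko and Verbitsky (2026) construct WL-equivalent graphs that are far apart in edit distance, and Breitung et al. (2026) bound the gaps between alignment distances and their transport relaxations. Krebs and Verbitsky (2015) show that color refinement may need linearly many rounds to separate two graphs. Our graphs also agree to linear depth. The additional difficulty is to keep the WL distance small at all larger depths while ruling out every stationary coupling.

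## 2 Preliminaries

The proofs are collected in Appendix A.

### 2.1 Graphs and Markovian Couplings

Graphs are finite, simple, undirected and connected, and have at least two vertices. Each vertex $x$ has a label $\ell(x)$. The cost is $C(x,y)=\mathbf 1\{\ell(x)\ne\ell(y)\}$.

Fix a holding probability $q\in(0,1)$. The *lazy walk* stays put with probability $q$ and otherwise moves to a uniformly random neighbor. We write $m_x$ for the law of one step from $x$, and $\nu^G$ for the stationary law on $G$.

**Markovian couplings.** A *Markovian coupling* of the walks on $G$ and $H$ is a Markov chain $(X_t,Y_t)_{t\ge0}$, possibly time inhomogeneous, in which every transition from a pair $(x,y)$ is a coupling of $m_x$ and $m_y$. Unless a starting pair is specified, the initial law is a coupling of $\nu^G$ and $\nu^H$. The coupling is *stationary* if it is time homogeneous and its initial law is invariant.

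### 2.2 Distances between the Walks

**The OTM, WL and OTC distances.** For a law $p$ on $\mathbb N$, set

$$
d^{\,p}_{\mathrm{OTM}}(G,H)=\min\sum_t p(t)\,\mathbb E\,C(X_t,Y_t),
$$

where the minimum is over Markovian couplings. The point mass at $k$ gives $d^{(k)}_{\mathrm{WL}}$, and $d^{(\infty)}_{\mathrm{WL}}=\sup_k d^{(k)}_{\mathrm{WL}}$. The distance $d_{\mathrm{OTC}}(G,H)$ is the minimum of $\mathbb E\,C(X_0,Y_0)$ over stationary Markovian couplings.

**Recursive computation.** Let $\mathbf Z$ be the disjoint union of the two vertex sets. For $f:\mathbf Z\times\mathbf Z\to\mathbb R_+$, let $\mathcal Wf(x,y)$ be the optimal transport cost between $m_x$ and $m_y$ under the cost $f$. The operator $\mathcal W$ is monotone and positively homogeneous. It commutes with adding constants and preserves pseudometrics.

By dynamic programming (Chen et al., 2023; Brugère et al., 2024), $C^{(k)}:=\mathcal W^kC$ gives the least expected cost at time $k$ from each starting pair. Moreover, $d^{(k)}_{\mathrm{WL}}(G,H)$ is the optimal transport cost between $\nu^G$ and $\nu^H$ under $C^{(k)}$.

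**Example 1 (A parity effect).** The same definitions apply to general stationary chains. Consider two chains on $\{0,1\}$, labeled by their states, that flip with probabilities $1/3$ and $2/3$. For each $k$, the coupling $Y_t=X_t+t+k \bmod 2$ agrees at time $k$, so $d^{(\infty)}_{\mathrm{WL}}=0$. Every coupling turns agreement into disagreement with probability at least $1/3$, so $d_{\mathrm{OTC}}\ge1/4$. This argument needs one of the chains to flip more often than it stays.

## 3 A Maximal Gap on 4-Regular Graphs

**Theorem 3.1 (Maximal gap).** *Let $s\ge2$, $\eta>0$ and $q\in(0,1)$. There are $c>0$ and an integer $n_0$ with the following property. For every sufficiently large multiple $n$ of $n_0$, there are 4-regular graphs $G$ and $H$, each with $n$ vertices and $s$ equally frequent labels, such that:*

*(a) $d^{(\infty)}_{\mathrm{WL}}(G,H)\le e^{-cn}$.*

*(b) $d^{\,p}_{\mathrm{OTM}}(G,H)\le\eta$ for every $p$ with $|\operatorname{supp}p|\le cn^2$.*

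*(c) Under every stationary Markovian coupling, the law of $(\ell(X_0),\ell(Y_0))$ is within total variation distance $\eta$ of the uniform law on the $s^2$ pairs. In particular, $d_{\mathrm{OTC}}(G,H)\ge1-1/s-\eta$.*

In the construction, each vertex has a *column* $v$ on a long cycle and a *height* $u$ on a cycle of bounded length. Either coordinate alone performs the same walk in both graphs. In $G$ the two coordinates move at different times, whereas in most of $H$ they move at the same times. A coupling can therefore follow either coordinate, but not both.

### 3.1 The Construction

Let $B\ge8$ be a multiple of $2s$. Put $M=B^B$, take an integer $L\ge M^2$, and set

$$
\Lambda=BL,\qquad N=B\Lambda,\qquad n=4NM,\qquad r=(1-q)/4 .
$$

We will fix $B$ and let $L$ grow.

**Arcs.** Cut the cycle $\mathbb Z_N$ into consecutive arcs $A_1,\dots,A_B$ of length $\Lambda$. The *margin* of a column $v\in\mathbb Z_N$ is its distance to the complement of its arc. The margins of adjacent columns differ by at most one. An edge of $\mathbb Z_N$ is *twisted* if both of its ends have margin greater than $2L$.

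**The graph $G$.** This is the torus grid $\mathbb Z_N\times\mathbb Z_{4M}$. The column of a vertex is its first coordinate, and its height is its second coordinate modulo $M$.

**The graph $H$.** For $e\in\{0,1\}$, let $\sigma_e$ be the involution of an even cycle that exchanges $z$ and $z+1$ whenever $z\equiv e\pmod 2$. The vertices of $H$ are the triples $(v,u,w)\in\mathbb Z_N\times\mathbb Z_M\times\mathbb Z_4$. For each $e\in\{0,1\}$, the vertex $(v,u,w)$ has the two neighbors

$$
\begin{cases}
(\sigma_ev,\,u,\,w)\ \text{ and }\ (v,\,\sigma_eu,\,w), & \text{if }\{v,\sigma_ev\}\text{ is not twisted},\\
(\sigma_ev,\,\sigma_eu,\,w)\ \text{ and }\ (v,\,u,\,\sigma_ew), & \text{if }\{v,\sigma_ev\}\text{ is twisted}.
\end{cases}
$$

The coordinate $w$ serves only to avoid loops. Pairing the matchings of two graphs is the classical way to build a common cover (Angluin and Gardiner, 1981). Here the pairing changes along the long cycle.

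**Labels.** In either graph, a vertex $x$ with column in $A_i$ and height $u$ has *phase* and label

$$
\varphi(x)=u/B^i \bmod 1\in[0,1),\qquad \ell(x)=\lfloor s\varphi(x)\rfloor .
$$

The labels are equally frequent because $s$ divides $B$.

Write $\Delta v$ and $\Delta u$ for the increments of the column and the height in one step. The analysis uses only the following properties of the walks.

**Lemma 3.2 (Increments).** *Both graphs are simple, connected and 4-regular. Moreover:*

*(P1) In both graphs, $(v,u)$ is uniform under the stationary law. From every vertex, each of $\Delta v$ and $\Delta u$ equals $1,-1,0$ with probabilities $r,r,1-2r$.*

*(P2) In $G$, and in $H$ at columns of margin at most $2L$, the two increments are never both nonzero.*

*(P3) In $H$ at columns of margin greater than $2L+1$, $\Delta u\ne0$ implies $\Delta v\ne0$.*

### 3.2 Matching the Labels at Prescribed Times

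To agree at time $k$, the walkers keep their columns equal until time $k-L$. If they are then far from the ends of their arc, the exact columns no longer matter, and they use the last $L$ steps to match their heights. Otherwise they are in the untwisted region, where they can match their heights while keeping their columns equal.

**Proposition 3.3 (Upper bounds).** *Let $\rho=1-(rq)^M$. Then $d^{(\infty)}_{\mathrm{WL}}(G,H)\le\rho^{\lfloor L/M\rfloor}$. For every finitely supported $p$ and every integer $h\ge1$,*

$$
d^{\,p}_{\mathrm{OTM}}(G,H)\le\rho^{\lfloor h/M\rfloor}+4\left(\frac{h\,|\operatorname{supp}p|}{\Lambda^2}\right)^{1/3}.
$$

### 3.3 Stationary Couplings Leave the Labels Almost Independent

A stationary coupling can correlate the two phases only by moving the two heights simultaneously. When the walkers are in different arcs this has little effect, because their phases vary on very different scales. When they are in the same arc, simultaneous moves of the heights usually change the difference of the columns. That difference has martingale increments on a cycle, so only an $O(1/B)$ share of its variance can accrue near zero.

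Write $\mathbf e(t)=e^{2\pi\mathrm it}$.

**Proposition 3.4 (Equidistribution of the phases).** *Let $1\le F\le B/2$, and let $(k,l)\ne(0,0)$ be integers with $|k|,|l|\le F$. Every stationary Markovian coupling satisfies*

$$
\big|\mathbb E\,\mathbf e\big(k\varphi(X_0)+l\varphi(Y_0)\big)\big|\le\frac{4F+15}{B}.
$$

Theorem 3.1 follows from the two propositions by taking $B$ large.

**Remark 3.5 (Unlabeled graphs).** For $s=2$, the labels can be replaced by vertex degrees. Replace each vertex of label 0 by four copies indexed by $\mathbb Z_4$, and each vertex of label 1 by two copies indexed by $\mathbb Z_2$. Over a 0–0 edge, join equal indices. Over a 0–1 edge, join $i$ to $i \bmod 2$. Over a 1–1 edge, join all pairs.

The new graphs have $3n$ vertices, and the two labels become the degrees 4 and 8. The graphs are connected, because paths lift and each original graph has a 1–1 edge. Properties (P1)–(P3) are unchanged, so conclusions (a)–(c) still hold.

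## 4 Optimality of the Gap

We now show that none of the three conclusions of Theorem 3.1 can be improved, apart from the value of $c$.

### 4.1 The Size of the Gap and the Number of Observation Times

Suppose that there are $s$ labels, with stationary laws $\mu$ in $G$ and $\mu'$ in $H$. The total variation distance between $\mu$ and $\mu'$ is $d^{(0)}_{\mathrm{WL}}$. The independent coupling therefore gives

$$
d_{\mathrm{OTC}}\le1-\sum_a\mu_a\mu'_a\le1-\sum_a\mu_a^2+d^{(0)}_{\mathrm{WL}}\le1-\frac1s+d^{(\infty)}_{\mathrm{WL}} .
$$

Thus the value $1-1/s$ in (c) is the largest possible.

For (b) we use a version of the standard span estimate for average-cost Markov decision processes (see Puterman, 2014).

**Proposition 4.1 (Uniform horizons).** *Let $q\ge1/2$. Suppose that $G$ and $H$ have at most $n$ vertices in total and maximum degree at most $\Delta$. For every $T\ge1$ and every Markovian coupling, from any starting pair,*

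$$
d_{\mathrm{OTC}}(G,H)\le\frac1T\sum_{t<T}\mathbb E\,C(X_t,Y_t)+\frac{\Delta n^2}{(1-q)T}.
$$

On graphs of bounded degree, the uniform law on the first $O(n^2/\eta)$ times therefore gives an OTM distance within $\eta$ of the OTC distance. So the order $n^2$ in (b) is optimal.

### 4.2 The Exponential Rate

One could bound the WL distance from below by following color refinement round by round. That argument loses a power of the maximum degree in each of up to $n$ rounds, which gives only $n^{-O(n)}$ in general. The next theorem has no such loss.

**Theorem 4.2 (A converse for all graphs).** *For every $q\in(1/2,1)$ there is a constant $A$ such that any two labeled graphs with at most $n$ vertices in total satisfy*

$$
d_{\mathrm{OTC}}(G,H)\le e^{An}\sqrt{d^{(\infty)}_{\mathrm{WL}}(G,H)}+\frac{A}{n^2}.
$$

Letting $n\to\infty$ with the graphs fixed shows that the two distances vanish on the same pairs. Theorems 3.1 and 4.2 together answer the question from the introduction.

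**Corollary 4.3 (The threshold).** *Fix $q\in(1/2,1)$ and $\kappa\in(0,1)$. Among pairs of labeled graphs with at most $n$ vertices each and with $d_{\mathrm{OTC}}\ge\kappa$, the least value of $d^{(\infty)}_{\mathrm{WL}}$ is $e^{-\Theta(n)}$. The same holds among 4-regular graphs.*

The proof of Theorem 4.2 has two steps. First, the discounted cost matrix of Brugère et al. provides a pseudometric that a suitable coupling expands by only a constant factor per step.

**Lemma 4.4 (A pseudometric with bounded expansion).** *Let $\beta=2q-1>0$. There is a pseudometric $d$ on $\mathbf Z$ such that*

$$
d\ge(1-\beta)C,\qquad \mathcal Wd\le d/\beta,\qquad \min_{x\in G,\,y\in H}d(x,y)\le\frac2\beta\sqrt{d^{(\infty)}_{\mathrm{WL}}(G,H)} .
$$

Second, such an expansion cannot keep compounding. Over $n^5$ steps its total effect is only $e^{O(n)}$.

**Proposition 4.5 (Total expansion).** *For $q\in[1/2,1)$ and $K\ge1$ there is $A=A(q,K)$ with the following property. Suppose that $|\mathbf Z|\le n$ and that $d$ is a pseudometric on $\mathbf Z$. Let $(X_t,Y_t)$ be a time-homogeneous Markovian coupling from a fixed starting pair, and put $d_t=d(X_t,Y_t)$. If $\mathbb E[d_{t+1}\mid X_t,Y_t]\le Kd_t$ for all $t$, then*

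$$
\mathbb P\Big(\max_{t\le n^5}d_t\ge\lambda\Big)\le e^{An}\,\frac{d_0}{\lambda}\qquad\text{for all }\lambda>0 .
$$

The reason is that single-linkage clustering of $(\mathbf Z,d)$ has fewer than $n$ scales. The pair is unlikely to cross a wide gap between two scales unless it stays just below that gap for a long time. Staying at one scale requires a walker to be in the lighter of the two clusters merged at that scale. Most of these clusters are light, and walks spend little time in light sets.

## 5 Concluding Remarks

For sufficiently lazy walks on undirected graphs, the two ends of the OTM family distinguish the same pairs, but they give very different notions of closeness. The labels of two graphs can be matched almost perfectly at any single time, and yet no better than by chance in a stationary regime. An accuracy of $e^{-\Theta(n)}$ in the WL distance is both necessary and sufficient to exclude this.

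**Limitations.** The constant $c$ in Theorem 3.1 is very small, and we have not optimized its dependence on $\eta$. Theorem 4.2 is proved for unweighted graphs, the discrete label cost and $q>1/2$. Our examples mix slowly, and we do not know whether a comparable gap occurs on expanders.

## A Proofs and Technical Details

### A.1 Preliminary Results

We use two published results about simple random walk on a connected simple graph with $n$ vertices and edge set $E$.

**Fact A.1 (Meeting times; Coppersmith et al., 1993).** *Place two tokens on the graph. At each move, a scheduler selects one token, which takes a random step. For every scheduler, the expected number of moves until the tokens meet is at most twice the maximum hitting time.*

By the commute time identity, the maximum hitting time is at most $2|E|n$ (Levin and Peres, 2017, Chapter 10).

**Fact A.2 (Eigenvalues; Lyons and Oveis Gharan, 2018).** *There is an absolute constant $c_0>0$ such that, for $2\le k\le n$, the $k$-th largest eigenvalue of the transition matrix is at most $1-c_0k^3/n^3$.*

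### A.2 Proofs and Technical Details from Section 3

Throughout, $(v,u)$ are the column and height of the walker on $G$, and $(v',u')$ are those of the walker on $H$.

**Proof of Lemma 3.2.** The claims about $G$ are immediate.

Each $\sigma_e$ is an involution without fixed points, and $\{\sigma_0z,\sigma_1z\}=\{z-1,z+1\}$. The rule for index $e$ in $H$ depends only on the edge $\{v,\sigma_ev\}$. Hence adjacency is symmetric, and each vertex has four distinct neighbors other than itself.

For each $e$, exactly one of the two listed moves applies $\sigma_e$ to the column, and exactly one applies it to the height. Together with regularity, this gives (P1).

A column of margin at most $2L$ lies on no twisted edge, which gives (P2). A column of margin greater than $2L+1$ lies on two twisted edges, which gives (P3).

Both kinds of column exist because $\Lambda\ge8L$. From any vertex of $H$, walk to a column of the second kind and set $w=0$ there. Then walk to a fixed column of the first kind without changing $w$, and set the height to $0$ there. Thus $H$ is connected. ∎

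**Proof of Proposition 3.3.** Any coupling of increments extends to a coupling of the steps: sample each step conditionally on its prescribed increments. We use three rules.

- **Rule V.** Take $\Delta v=\Delta v'$.
- **Rule U.** Take $\Delta u=\Delta u'$ if $u=u'$, and take them independent otherwise.
- **Rule VU**, used only when $v=v'$ has margin at most $2L$. Take $\Delta v=\Delta v'$. If this increment is nonzero, both heights stay fixed. Conditionally on its being zero, take the height increments equal if $u=u'$ and independent otherwise.

The first two rules are valid by (P1). The third is valid because, by (P1) and (P2), both walkers have the same law of $(\Delta v,\Delta u)$. This law gives mass $r$ to each of $(\pm1,0)$ and $(0,\pm1)$, and mass $q$ to $(0,0)$.

Under U or VU, equal heights remain equal. If $u\ne u'$, then with probability at least $rq$ the height $u$ moves one step toward $u'$ while $u'$ stays fixed. The heights therefore meet within $M$ steps with probability at least $(rq)^M$. After $h$ consecutive steps of either rule,

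$$
\mathbb P(u\ne u')\le\rho^{\lfloor h/M\rfloor}. \tag{2}
$$

*The WL distance.* Let $x\in G$ and $y\in H$ have the same column.

If its margin exceeds $L$, apply U for $L$ steps. Neither walker can leave the arc in this time. If its margin is at most $L$, apply VU for $L$ steps. This is allowed because the columns remain equal and their margin remains at most $2L$.

In both cases the walkers end in the same arc, so equal heights give equal labels. By (2),

$$
C^{(L)}(x,y)\le\rho^{\lfloor L/M\rfloor}.
$$

Rule V preserves equality of columns. By induction using $C^{(k+1)}=\mathcal WC^{(k)}$, the same bound holds for $C^{(k)}(x,y)$ for every $k\ge L$.

If $x$ and $y$ also have the same height, the couplings above show that $C^{(k)}(x,y)=0$ for $k\le L$. By (P1), the stationary laws have a coupling with $(v,u)=(v',u')$. This proves the first bound.

*The OTM distance.* Put $S=|\operatorname{supp}p|$ and start with $(v,u)=(v',u')$. In the step from $t$ to $t+1$, use U if $\operatorname{supp}p$ meets $\{t+1,\dots,t+h\}$, and use V otherwise. This defines a Markovian coupling that uses U at most $hS$ times.

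Fix $k\in\operatorname{supp}p$. If $k<h$, the heights agree at time $k$. Otherwise they differ with probability at most $\rho^{\lfloor h/M\rfloor}$, by (2).

Let $D_k$ be the integer sum of $\Delta v-\Delta v'$ over the first $k$ steps. By (P1) this is a martingale. Its increments vanish under V and have second moment at most $8r\le2$ under U. Hence $\mathbb ED_k^2\le2hS$.

The walkers are in the same arc at time $k$ whenever $|D_k|$ is smaller than the margin of $v$. Since $v$ is uniform, for every $R>0$ they are in different arcs with probability at most

$$
\frac{2hS}{R^2}+\frac{2R}{\Lambda}.
$$

Take $R=(hS\Lambda)^{1/3}$ and average over $k$. ∎

The next lemma rests on a discrete form of Tanaka's formula for local time.

**Lemma A.3 (Simultaneous moves within an arc are rare).** *For a stationary Markovian coupling, let $\mathcal M$ be the event that both heights change in the first step. Then*

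$$
\mathbb P(\mathcal M,\ \text{the walkers start in the same arc})\le 28r/B .
$$

*Proof.* Let $\xi=\Delta v-\Delta v'$. By (P1), $\mathbb E[\xi\mid X_0,Y_0]=0$ and $\mathbb E\xi^2\le8r$.

Let $\psi:\mathbb Z\to\mathbb R$ be $N$-periodic, with $\psi(j)=j(N-j)$ for $0\le j\le N$. The function $\psi(j)+j^2$ is affine on each interval $[iN,(i+1)N]$, with slope $(2i+1)N$. It is therefore convex, and it equals $N|j|$ for $|j|\le N$.

Fix $z\in\mathbb Z_N$, and let $D\in\{0,\dots,N-1\}$ represent $v-v'-z$ at time $0$. Use the explicit formula when $D=0$ and Jensen's inequality otherwise. This gives

$$
\mathbb E\big[\psi(D+\xi)-\psi(D)+\xi^2\,\big|\,X_0,Y_0\big]\ge N\,\mathbf 1\{D=0\}\,\mathbb E\big[|\xi|\,\big|\,X_0,Y_0\big].
$$

By stationarity, $\mathbb E\psi(D+\xi)=\mathbb E\psi(D)$. Hence $\mathbb P(v-v'=z,\ \xi\ne0)\le8r/N$. Within one arc, $v-v'$ takes fewer than $2\Lambda$ values, so

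$$
\mathbb P(\text{same arc},\ \xi\ne0)\le16r/B .
$$

On $\mathcal M$ we have $\Delta v=0$, by (P2). If the margin of $v'$ exceeds $2L+1$, then $\Delta v'\ne0$ by (P3), and so $\xi\ne0$. Finally, the probability that $u'$ moves from a column of margin at most $2L+1$ is $2r(4L+2)/\Lambda\le12r/B$. Adding the two bounds proves the lemma. ∎

**Proof of Proposition 3.4.** Suppose first that exactly one of $k,l$ is zero. The expectation is then $0$, because the height is uniform given the column, and the nonzero frequency is not a multiple of $B$. So assume $k,l\ne0$.

For $1\le i,j\le B$, let $I^{ij}_t$ indicate that $v_t\in A_i$ and $v'_t\in A_j$. Put

$$
f^{ij}_t=\mathbf e\big(ku_t/B^i+lu'_t/B^j\big).
$$

We must bound $\big|\sum_{i,j}\mathbb E[I_0^{ij}f_0^{ij}]\big|$.

Set $\lambda_i=|\mathbf e(k/B^i)-1|$ and $\mu_j=|\mathbf e(l/B^j)-1|$. Since $1\le|k|,|l|\le F\le B/2$,

$$
4B^{-i}\le\lambda_i\le2\pi FB^{-i},\qquad 4B^{-j}\le\mu_j\le2\pi FB^{-j}. \tag{3}
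$$

Write $a=\mathbf e(k\Delta u/B^i)-1$ and $b=\mathbf e(l\Delta u'/B^j)-1$, so that

$$
f^{ij}_1-f^{ij}_0=f^{ij}_0\,(a+b+ab).
$$

By (P1), the conditional means of $a$ and $b$ given $(X_0,Y_0)$ are $-r\lambda_i^2$ and $-r\mu_j^2$. Also $|ab|=\lambda_i\mu_j\mathbf 1_{\mathcal M}$.

Stationarity gives $\mathbb E[I_1^{ij}f_1^{ij}]=\mathbb E[I_0^{ij}f_0^{ij}]$, and hence $\big|\mathbb E[I^{ij}_0(f^{ij}_1-f^{ij}_0)]\big|\le\mathbb E|I^{ij}_1-I^{ij}_0|$. Combining these facts,

$$
\big|\mathbb E[I^{ij}_0f^{ij}_0]\big|\le\frac{\lambda_i\mu_j}{\lambda_i^2+\mu_j^2}\cdot\frac{\mathbb P(I^{ij}_0=1,\ \mathcal M)}{r}+\frac{\mathbb E|I^{ij}_1-I^{ij}_0|}{r(\lambda_i^2+\mu_j^2)}. \tag{4}
$$

We sum (4) over $i,j$ in three parts.

- *First terms with $i\ne j$.* By (3), the first fraction is at most $\min(\lambda_i/\mu_j,\mu_j/\lambda_i)\le2F/B$. Since $\mathbb P(\mathcal M)\le2r$, these terms total at most $4F/B$.
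- *First terms with $i=j$.* The first fraction is at most $1/2$. By Lemma A.3, these terms total at most $14/B$.
- *Second terms.* Each walker changes arc with probability $2r/\Lambda$, so the numerators total at most $8r/\Lambda$. By (3), each denominator is at least $32r/M^2$. These terms total at most $M^2/(4\Lambda)\le1/B$.

The sum is at most $(4F+15)/B$. ∎

**Proof of Theorem 3.1.** Choose a real trigonometric polynomial $\Psi$ on $(\mathbb R/\mathbb Z)^2$ that dominates the indicator of $[0,1/s)^2$ and has mean at most $(1+\eta/2)/s^2$. To obtain one, approximate a continuous majorant uniformly and add a small constant. Let $F\ge1$ bound its frequencies, and let $Q$ be the sum of the absolute values of its coefficients.

Fix a multiple $B\ge\max(8,2F)$ of $2s$ such that $(4F+15)Q/B\le\eta/(2s^2)$. Apply Proposition 3.4 to the translates of $\Psi$. Under every stationary Markovian coupling, each pair of labels then has probability at most $(1+\eta)/s^2$. This proves (c).

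With $B$ fixed, $n=n_0L$ for $n_0=4B^2M$, and $\Lambda$ is proportional to $n$. The constant $\rho<1$ does not depend on $L$, so the first bound of Proposition 3.3 gives (a).

For (b), fix $h$ with $\rho^{\lfloor h/M\rfloor}\le\eta/2$. Then decrease $c$ until $4(hcn^2/\Lambda^2)^{1/3}\le\eta/2$, and apply the second bound. ∎

### A.3 Proofs and Technical Details from Section 4

**Proof of Proposition 4.1.** Define $V_0=0$ and $V_{T+1}=C+\mathcal WV_T$. Each $V_T$ is a pseudometric on $\mathbf Z$, and $V_T(x,y)$ is the least value of $\sum_{t<T}\mathbb E\,C(X_t,Y_t)$ from the starting pair $(x,y)$.

Let $x,x'$ lie in the same graph, which has $n'$ vertices. Since $q\ge1/2$, we can couple two walks on it so that they never move simultaneously until they meet, and move together afterwards. Before they meet, a move occurs with probability $2(1-q)$ at each step. Fact A.1 gives $V_T(x,x')\le\Delta (n')^2/(1-q)$.

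Take maxima and minima over pairs in $G\times H$. By the triangle inequality,

$$
\max V_T\le\min V_T+\frac{\Delta n^2}{1-q}.
$$

It remains to show that $d_{\mathrm{OTC}}\le\max V_T/T$. Concatenating couplings gives $\max V_{kT}\le k\max V_T$. Take a coupling that attains $V_{kT}$ from some starting pair. Average the laws of $(X_t,Y_t,X_{t+1},Y_{t+1})$ over $t<kT$, and pass to a subsequential limit as $k\to\infty$.

In the limit, the first and second pairs have the same law. Conditionally on the first pair being $(x,y)$, the second is a coupling of $m_x$ and $m_y$. The two coordinate marginals are invariant, so they equal $\nu^G$ and $\nu^H$. The limit therefore defines a stationary Markovian coupling of cost at most $\max V_T/T$. ∎

**Proof of Lemma 4.4.** Define $D_0=C$ and $D_{k+1}=(1-\beta)C+\beta\,\mathcal WD_k$. This is the recursion of Brugère et al. with discount $\delta=1-\beta$.

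The recursion is a $\beta$-contraction in the supremum norm, and it preserves pseudometrics with values in $[0,1]$. Its fixed point $d$ is thus a pseudometric with $d\le D_k+\beta^k$. The fixed-point equation gives the first two claimed inequalities.

Every coupling of $m_x$ and $m_y$ puts mass at least $2q-1=\beta$ on $(x,y)$. Hence $C^{(k+1)}\ge\beta C^{(k)}$, and so $C\le\beta^{-k}C^{(k)}$. It follows by induction that $D_k\le\beta^{-k}C^{(k)}$, since

$$
D_{k+1}\le\big((1-\beta)\beta^{-k-1}+\beta^{1-k}\big)C^{(k+1)}\le\beta^{-k-1}C^{(k+1)} .
$$

Put $\varepsilon=d^{(\infty)}_{\mathrm{WL}}(G,H)$. The minimum of $C^{(k)}$ over $G\times H$ is at most $\varepsilon$. Hence the minimum of $d$ over $G\times H$ is at most $\beta^{-k}\varepsilon+\beta^k$ for every $k$. If $\varepsilon>0$, choose $k$ with $\beta^{k+1}<\sqrt\varepsilon\le\beta^k$. If $\varepsilon=0$, let $k\to\infty$. ∎

From now on $q\ge1/2$, $|\mathbf Z|\le n$ and $T=n^5$. Implied constants depend only on $q$ and $K$.

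A walk can spend much of its time at one vertex, such as the center of a star. We therefore measure sets by weights that reflect return probabilities.

**Lemma A.4 (Leaving light sets).** *There are weights $\omega:\mathbf Z\to[1,\infty)$ with total weight $\omega(\mathbf Z)=O(n)$ and the following property. For nonempty $S\subseteq\mathbf Z$, let $\tau_S$ be the first time at which neither walker is in $S$. Every time-homogeneous Markovian coupling, from any starting pair in $G\times H$, satisfies*

$$
\mathbb E\min(\tau_S,T)\le4\big(2\omega(S)\big)^{10}.
$$

*Proof.* Let $P$ be the transition matrix of the lazy walk on $\mathbf Z$. Its eigenvalues lie in $[0,1]$. Applying Fact A.2 to both graphs gives, for $j\ge1$,

$$
\operatorname{tr}P^j\le2+2\sum_{k\ge2}e^{-c_0(1-q)jk^3/n^3}\le2+O(nj^{-1/3}).
$$

Put $\Gamma_t(z)=\sum_{j<t}P^j(z,z)$. For $1\le t\le T$ we have $t\le nt^{4/5}$, so

$$
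\sum_z\Gamma_t(z)\le2t+O(nt^{2/3})=O(nt^{4/5}).
$$

Define $\omega(z)=\sum_t\Gamma_t(z)\,t^{-9/10}$, where $t$ runs over the powers of two in $[1,T]$. The term $t=1$ gives $\omega(z)\ge1$. Summing a geometric series gives $\omega(\mathbf Z)=O(n)$.

Let $t$ be the least power of two with $t\ge(2\omega(S))^{10}$. If $t>T$, the claim is immediate, so assume $t\le T$.

By the strong Markov property, a walk from any vertex makes at most $\Gamma_t(z)$ expected visits to $z$ before time $t$. Each $z$ can be visited by only one of the two walkers. The expected number of times before $t$ at which some walker is in $S$ is therefore at most

$$
\sum_{z\in S}\Gamma_t(z)\le\omega(S)\,t^{9/10}\le t/2 .
$$

Thus $\mathbb P(\tau_S\ge t)\le1/2$ from every starting pair. Iterating gives $\mathbb E\tau_S\le2t\le4(2\omega(S))^{10}$. ∎

**Proof of Proposition 4.5.** Fix $\varepsilon>d_0$. It suffices to prove the bound with $\varepsilon$ in place of $d_0$. We may assume $n2^n\varepsilon<\lambda$, since otherwise the bound is trivial.

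*Step 1: levels.* Start from the partition of $\mathbf Z$ into singletons, and repeatedly merge two clusters at minimum distance. Here the distance between two clusters is the least distance between their points. Let $\theta_1\le\dots\le\theta_{|\mathbf Z|-1}$ be the merge distances, and put $\Theta_j=\varepsilon+\theta_1+\dots+\theta_j$.

The *level* of two distinct points is the index of the merge that first puts them in one cluster. A pair $(x,y)$ of level $j$ satisfies

$$
\theta_j\le d(x,y)\le\Theta_j . \tag{5}
$$

For the upper bound, note that the pairs realizing the merge distances form a spanning tree of each cluster, and apply the triangle inequality along it.

Let $S_j$ be the lighter of the two clusters in merge $j$, for the weights of Lemma A.4. Every pair of level $j$ has a member in $S_j$. We bound the weights of these sets by a smaller-half argument in the style of Hopcroft (1971).

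For $y>0$, the clusters of weight at least $y$ form a subtree of the merge tree. Its leaves are disjoint clusters, so there are at most $\omega(\mathbf Z)/y$ of them. Its branching nodes are exactly the merges with $\omega(S_j)\ge y$, so there are also at most $\omega(\mathbf Z)/y$ such merges. Hence

$$
\sum_j\sqrt{\omega(S_j)}\le n+\int_1^\infty\frac{\omega(\mathbf Z)}{y^2}\,dy=O(n). \tag{6}
$$

*Step 2: gaps.* Let $J_t$ be the level of $(X_t,Y_t)$. By (5), $\theta_{J_0}\le\varepsilon$, so $\Theta_{J_0}\le n\varepsilon<\lambda$. Let $j^*\ge J_0$ be the largest index with $\Theta_{j^*}<\lambda$. If $j^*=|\mathbf Z|-1$, all distances are below $\lambda$ and we are done. Otherwise $\Theta_{j^*+1}\ge\lambda$.

Let $j_1<\dots<j_R$ be the indices $j\in[J_0,j^*]$ with $\theta_{j+1}\ge\Theta_j$. Put $g_i=\theta_{j_i+1}/\Theta_{j_i}\ge1$. For every $j$ we have $\Theta_{j+1}/\Theta_j\le2\max(1,\theta_{j+1}/\Theta_j)$. Multiplying over $J_0\le j\le j^*$ gives

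$$
\prod_{i=1}^Rg_i\ge\frac{\lambda}{n2^n\varepsilon}>1. \tag{7}
$$

In particular, $R\ge1$.

*Step 3: occupation times and crossings.* Set $j_0=0$ and $f_0=0$. For $1\le i\le R$, define

$$
\gamma_i=\mathbb E\sum_{t<T}\mathbf 1\{j_{i-1}<J_t\le j_i\},\qquad
f_i=\frac1{\theta_{j_i+1}}\,\mathbb E\sum_{t<T}d_t\,\mathbf 1\{J_t\le j_i\}.
$$

An *upcrossing of gap $i$* is a time $t<T$ with $J_t\le j_i<J_{t+1}$. By (5), it requires $d_{t+1}\ge\theta_{j_i+1}$. Markov's inequality and the hypothesis show that the expected number of upcrossings is at most $Kf_i$. Reaching distance $\lambda$ requires an upcrossing of every gap, so

$$
\mathbb P\Big(\max_{t\le T}d_t\ge\lambda\Big)\le K\min_{1\le i\le R}f_i . \tag{8}
$$

Split the sum defining $f_i$ according to whether $J_t\le j_{i-1}$. Using (5) and $\theta_{j_{i-1}+1}\le\Theta_{j_i}$, we get

$$
g_if_i\le f_{i-1}+\gamma_i . \tag{9}
$$

For $0\le a\le b\le R$, put $U(a,b)=f_a+\gamma_{a+1}+\dots+\gamma_b$. By (9) and $g_i\ge1$, the quantity $U(a,b)$ can only grow when $a$ decreases or $b$ increases. Also $U(0,R)\le T$.

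For an interval of integers $I=(a,b]\subseteq(0,R]$, set

$$
\kappa_I=\sum_{j_a<j\le j_b}\sqrt{\omega(S_j)},\qquad \zeta_I=1+4K\big(2\kappa_I^2\big)^{10}.
$$

These quantities increase with $I$. We claim that

$$
U(a,b)\le\zeta_{(a,b]}\,(f_a+f_b)\qquad\text{for }1\le a<b\le R. \tag{10}
$$

The level starts at or below $j_a$. It can enter $(j_a,j_b]$ only by an upcrossing of gap $a$, or by returning from above after an upcrossing of gap $b$. The expected number of entries before time $T$ is thus at most $K(f_a+f_b)$.

While the level is in $(j_a,j_b]$, some walker lies in $\bigcup_{j_a<j\le j_b}S_j$. This set has weight at most $\kappa_{(a,b]}^2$. By Lemma A.4 and the Markov property, each entry contributes expected time at most $4(2\kappa_{(a,b]}^2)^{10}$ before time $T$. This proves (10).

*Step 4: combining the gaps.* Consider the nonempty sets $(l2^h,(l+1)2^h]\cap(0,R]$, for integers $l,h\ge0$ with $2^h<2R$. They form a binary tree with root $(0,R]$. Each member $I$ that is not a singleton is the disjoint union of a left child $I_1$ and a right child $I_2$. Define

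$$
\alpha_{\{i\}}=1/g_i,\qquad \alpha_I=2\zeta_I\,\alpha_{I_1}\alpha_{I_2}.
$$

We prove by induction that every member $I=(a,b]$ contains an index $i$ with

$$
f_i\le\alpha_I\,U(a,i). \tag{11}
$$

For singletons this is (9). Otherwise write $I_1=(a,a']$ and $I_2=(a',b]$, and let $i_1,i_2$ be their indices.

If $2\zeta_I\alpha_{I_2}\ge1$, then $\alpha_I\ge\alpha_{I_1}$, and $i=i_1$ works.

If $2\zeta_I\alpha_{I_2}<1$, use the monotonicity of $U$ and (10) to obtain

$$
f_{i_2}\le\alpha_{I_2}U(a',i_2)\le\alpha_{I_2}U(i_1,i_2)\le\zeta_I\alpha_{I_2}\,(f_{i_1}+f_{i_2}).
$$

Absorbing the last term into the left side gives

$$
f_{i_2}\le2\zeta_I\alpha_{I_2}f_{i_1}\le\alpha_IU(a,i_1)\le\alpha_IU(a,i_2).
$$

So $i=i_2$ works, and (11) is proved.

It remains to bound the product of the factors $2\zeta_I$. Since $\kappa_I\ge1$, we have $\log(2\zeta_I)=O(\sqrt{\kappa_I})$. For fixed $h$ there are at most $3n2^{-h}$ intervals. They are disjoint, so by (6) their values $\kappa_I$ sum to $O(n)$. By Cauchy–Schwarz, their values $\sqrt{\kappa_I}$ sum to $O(n2^{-h/2})$. Summing over $h$ yields

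$$
\prod_I2\zeta_I\le e^{O(n)} .
$$

Apply (11) to the root and use (7). This gives an index $i$ with

$$
f_i\le T\,e^{O(n)}\prod_{l=1}^Rg_l^{-1}\le e^{O(n)}\,\frac{\varepsilon}{\lambda}.
$$

The proposition now follows from (8). ∎

**Proof of Theorem 4.2.** Let $d$ be given by Lemma 4.4. Start the walks at a pair in $G\times H$ that minimizes $d$. From each pair $(x,y)$, use a fixed coupling of $m_x$ and $m_y$ that attains $\mathcal Wd(x,y)$. The hypothesis of Proposition 4.5 then holds with $K=1/\beta$.

Vertices with different labels are at $d$-distance at least $1-\beta$. Taking $\lambda=1-\beta$ in Proposition 4.5 gives

$$
\mathbb E\,C(X_t,Y_t)\le e^{O(n)}\sqrt{d^{(\infty)}_{\mathrm{WL}}(G,H)}\qquad\text{for all }t\le n^5 .
$$

Proposition 4.1, with $T=n^5$ and $\Delta=n$, completes the proof. ∎
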